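\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\dep}{\mathrm{dep}}
\begin{document}
\title{Hardest Independent Distributions on an AND-OR Tree\\ That Need Not Be Balanced}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call an independent distribution (ID) on an AND-OR tree hardest if it maximizes the cost of the best algorithm, either among all IDs or among those with a prescribed root probability in $(0,1)$. Suzuki (\textit{Inform. Process. Lett.}, 2018) proved that on a balanced tree with unit leaf prices, a hardest ID admits an optimal algorithm that is depth-first. We extend this theorem to every tree, with positive leaf prices, whose subtrees at depth 2 satisfy an explicit condition that we call cohesion. This covers all trees of height at most 3. It also covers all unit-price trees whose subtrees at depth 2 are balanced, where these subtrees may differ in shape and height. In an arbitrary tree, we show that a hardest ID is identically distributed on each balanced subtree with equal prices, provided that the value of the subtree is not almost surely constant and affects the root with positive probability.

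The extension is sharp in two senses.
(1) On a certain unit-price tree of height 4, no maximizer among all IDs admits an optimal depth-first algorithm.
(2) A tree $U$ with an AND root is cohesive if and only if, on $(U\vee U)\wedge(U\vee U)$, depth-first and general algorithms have the same equilibrium value at every root probability in $(0,1)$. For unit prices, this holds if and only if $U$ is balanced.

\vspace{\baselineskip}
MSC[2020] 68T20; 68W40
\end{abstract}

\section{Introduction}

We consider trees whose leaves hold hidden truth values and whose internal nodes are AND gates and OR gates. The two kinds of gates alternate, the root may be of either kind, and each gate has at least two children. An algorithm probes leaves one at a time until the value of the root is determined. Each leaf has a positive \emph{price}, and the cost of an algorithm against a distribution is the expected total price of the probed leaves. The classical setting is that of \emph{unit prices}.

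\begin{defi}
An algorithm is \emph{depth-first} if, having entered a subtree, it stays there until it knows the value of that subtree. It is \emph{directional} if its probes always respect one fixed order of the leaves. A tree is \emph{balanced} if all its leaves have the same depth and the number of children of a gate depends only on its depth.
\end{defi}

In an independent distribution (ID) the leaves are independent. If they also have a common law, the distribution is an IID. We ask what the hardest IDs look like, and whether depth-first search is optimal against them.

Tarsi \cite{Ta83} proved that depth-first search is optimal against an IID on a balanced tree with unit prices. Against a general ID this is true in height 2 \cite{GHJM06,SSU18} and false in height 3 \cite{GHJM06,Su18}.

Liu and Tanaka \cite{LT07} stated that, on a uniform binary tree, an ID that is hardest for depth-first algorithms is an IID. Suzuki and Niida \cite{SN15} proved this, also under a constraint on the probability of the root. Peng et al.\ \cite{PPNTY17} treated balanced multi-branching trees, and Peng, Peng and Tanaka \cite{PPT22} treated certain balanced trees in which the price of a leaf depends on its value. Suzuki \cite{Su18} admitted all algorithms. He showed that on a balanced tree with unit prices, depth-first search is optimal against every hardest ID.

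All these results on equilibria assume a balanced tree. For correlated distributions, more is known about other trees. Depth-first algorithms attain the equilibrium on weakly balanced trees, but not on all trees; see Saks and Wigderson \cite{SW86}, Vereshchagin \cite{Ve98}, and Ito and Suzuki \cite{IS24}. In this paper we study IDs on trees that need not be balanced.

In section 2, we fix notation and state the known results that we use.

In section 3, we give two examples. The first shows that a hardest ID need not be an IID on the whole tree. The second is a tree of height 4 on which depth-first search is not optimal against any maximizer among all IDs.

In section 4, we prove the main theorem (Theorem~\ref{theo:main}). The role of IIDs is taken over by \emph{tied} distributions, under which siblings are equally attractive to a depth-first algorithm. Cohesion is a condition on tangent lines that tells exactly when tied distributions are hardest for depth-first algorithms. We show that, against a hardest ID on any tree, a cohesive subtree can be treated as a single leaf. This extends the theorem of \cite{Su18} to all trees whose subtrees at depth 2 are cohesive, and in particular to all trees of height at most 3.

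In section 5, we prove a converse (Theorem~\ref{theo:converse}). Every tree that is not cohesive can be placed at depth 2 so that the depth-first and general equilibria differ at some root probability. With unit prices, the cohesive trees are exactly the balanced ones. This determines which subtrees are always admissible at depth 2. We do not classify the individual trees on which the conclusion of \cite{Su18} holds.

\section{Preliminaries}

\subsection{Notation}

A subtree consists of a node and all its descendants; it may be a single leaf. Algorithms are deterministic and correct on every assignment, and they never probe below a node whose value is already determined. \emph{Duality} means exchanging AND with OR and 0 with 1.

Given an ID $d$, let $p_v$ be the probability that a node $v$ has value 1, and let $q_v=1-p_v$. We call $p_v$ the probability of $v$ (in \cite{Su18} this term means $q_v$). The probability of the root is written $p(d)$.

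Let $\opt(d)$ be the least cost of an algorithm against $d$, and let $\dep(d)$ be the least cost of a depth-first algorithm. Both are continuous in the probabilities and the prices. We write $D_v$ for the value of $\dep$ on the subtree at $v$. The two equilibrium values are
\[
F(p)=\max_{d:\ p(d)=p}\opt(d),\qquad G(p)=\max_{d:\ p(d)=p}\dep(d).
\]
An ID is \emph{hardest} if it maximizes $\opt$ among all IDs, or among the IDs with $p(d)=p$ for some fixed $p\in(0,1)$.

The \emph{index} of a child $v$ of an AND node is $\rho_v=D_v/q_v\in(0,\infty]$. For a child of an OR node it is $D_v/p_v$.

We use the following standard \emph{exchange rule}. Consider two procedures on disjoint sets of unprobed leaves, with costs $c,c'>0$, which show that a given AND node is 0 with probabilities $q,q'$. Running the first and then, if necessary, the second costs $c+(1-q)c'$. If $c/q>c'/q'$, the opposite order is strictly cheaper.

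\subsection{Previous results}

\begin{theo}[Tarsi \cite{Ta83}]\label{theo:tarsi}
Suppose that $T$ is balanced with unit prices, and that $d$ is an IID with $0<p(d)<1$. Then $\opt(d)=\dep(d)$.
\end{theo}

\begin{theo}[Greiner, Hayward, Jankowska and Molloy \cite{GHJM06}]\label{theo:ghjm}
Suppose that $d$ is an ID on a tree with arbitrary prices.

(1) A directional depth-first algorithm that visits the children of each gate in nondecreasing order of index has cost $\dep(d)$. Thus, at an AND node $v$ with $k$ children,
\begin{equation}\label{eq:rec}
D_v=\min\sum_{j=1}^k p_{v_1}\cdots p_{v_{j-1}}D_{v_j},
\end{equation}
where the minimum is over the orderings $v_1,\dots,v_k$ of the children. The dual formula holds at an OR node.

(2) If the height is at most 2, then $\opt(d)=\dep(d)$.
\end{theo}

Leaf probabilities 0 and 1 are covered by continuity. For unit prices, (2) is also proved in \cite{SSU18}. The next theorem is the one that we extend. Our proofs do not use it.

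\begin{theo}[Suzuki \cite{Su18}]\label{theo:suzuki}
Suppose that $T$ is balanced with unit prices, and that $d$ is a hardest ID. Then some depth-first directional algorithm is optimal against $d$. If $0<p(d)<1$ or $T$ is binary, then $d$ is an IID.
\end{theo}

\section{Specific examples}

Prices are unit in this section. First consider $x\wedge(y\vee y')$, and put $t=\sqrt{q_yq_{y'}}$. By Theorem~\ref{theo:ghjm}, only depth-first algorithms matter. Starting with the OR gate costs at most $(1+t)+(1-t^2)\le 9/4$, with equality exactly when $q_y=q_{y'}=1/2$. In that case, starting with $x$ costs $1+3p_x/2$. So the maximizers of $\opt$ are given by $q_y=q_{y'}=1/2$ and $p_x\ge5/6$. None is an IID, but each is an IID on the balanced subtree $y\vee y'$.

In height 4, the optimality of depth-first search is lost as well.

\begin{prop}\label{prop:four}
There is a tree of height 4 with unit prices such that $\opt(d)<\dep(d)$ for every $d$ that maximizes $\opt$ among all IDs. For some $p\in(0,1)$, the same holds for every maximizer under the constraint $p(d)=p$.
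\end{prop}

\begin{proof}
Let $\varepsilon=1/2048$. Fix $m\ge24$ so large that
\[
\gamma:=\frac{(m-3)m}{(m+1)(m+3)(1-\varepsilon/4)}>1,
\]
and put $M=m+1$. For a large even $N$, the tree is $S_1\wedge\dots\wedge S_N$, where
\[
S_i=z_i\vee U_i,\qquad U_i=x_{i1}\wedge\dots\wedge x_{im}\wedge Y_i,\qquad Y_i=y_{i1}\vee y_{i2}\vee y_{i3}.
\]
Let $d$ maximize $\opt$ among all IDs.

\medskip
\textbf{Claim 1}~ $\opt(d)\ge MN+\frac14\sqrt{N/M}$.

Proof of Claim 1:~ Consider the ID in which all $z$-leaves are 0, all $x$-leaves are 1, and each $y$-leaf is 0 with probability $t=1/(2\sqrt{MN})$. With probability at least $1-Nt^3$ the root is 1, and then all $x$-leaves must be probed. By Theorem~\ref{theo:tarsi}, applied to $Y_1\wedge\dots\wedge Y_N$, the expected number of probed $y$-leaves is at least
\[
(1+t+t^2)\sum_{j=0}^{N-1}(1-t^3)^j\ge N(1+t)(1-Nt^3).
\]
The total is at least $N(M+t)(1-Nt^3)\ge MN+Nt-2MN^2t^3=MN+Nt/2$.
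\hfill Q.E.D.(Claim 1)

\medskip
Under $d$, let $c_i=D_{S_i}$, $q_i=q_{S_i}$, $t_i=q_{Y_i}^{1/3}$ and $Q=\sum_iq_i$. Evaluating the $x$-leaves, then $Y_i$, then $z_i$ gives $c_i\le M+3t_i$.

If $p(d)=0$, then some $q_i$ is 1, and $\opt(d)\le M+3$. If $p(d)=1$, then each $i$ has $q_{z_i}=0$ or $t_i=0$, and $\opt(d)\le MN$. Hence $0<p(d)<1$ by Claim 1. So the second assertion of the proposition follows from the first.

Call $i$ \emph{heavy} if $c_i>M$. If the $S_i$ are evaluated in decreasing order of $q_i$, the second half is reached with probability at most $e^{-Q/2}\le1-\min(Q,1)/4$. Therefore
\begin{equation}\label{eq:upper}
\dep(d)\le MN-\frac{MN}{8}\min(Q,1)+3\sum_{i\text{ heavy}}t_i.
\end{equation}
Since $M>24$, Claim 1 forces $Q<1$.

Assume now that $\opt(d)=\dep(d)$. Then the algorithm of Theorem~\ref{theo:ghjm}~(1) is optimal. Number the $S_i$ in the order in which it visits them, and let $\rho_i=c_i/q_i$. Call $i$ \emph{exceptional} if it is heavy, $q_i\le1/4$ and $t_i^3>\varepsilon q_i$.

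\medskip
\textbf{Claim 2}~ If $i<N$ is exceptional, then $\rho_{i+1}\ge\gamma\rho_i$.

Proof of Claim 2:~ We drop the subscript $i$ from $z,U,Y$. We have $c_i\le1+(m+3)q_z$ and $c_i\le D_U+1$. As $i$ is heavy, $q_z>m/(m+3)>1/2$ and $D_U>m$. From $q_i=q_zq_U$ we get $q_U\le2q_i\le1/2$ and $q_Y>\varepsilon q_U/2$.

Let $W$ be the child of $U$ that is visited last, and suppose first that $\rho_W<\infty$. We have $D_U=\sum_vP_vD_v$ and $q_U=\sum_vP_vq_v$, where $v$ runs over the children of $U$, and $P_v\ge p_U\ge1/2$ is the probability that the evaluation of $U$ reaches $v$. Using $D_Y\le3$, and $D_v\le\rho_Wq_v$ for $v\ne Y$, we obtain
\[
D_U\le3+\rho_W(q_U-q_Y/2)\le3+(1-\varepsilon/4)\rho_Wq_U.
\]
Since $\rho_i\le(D_U+1)/(q_zq_U)$, this gives $\rho_W\ge\gamma\rho_i$. The last inequality is trivial if $\rho_W=\infty$.

The algorithm reaches $W$ with positive probability. At that moment, the rest of the evaluation of $S_i$ costs at least $D_W$, and it returns 0 with probability at most $q_W$. By optimality and the exchange rule, $\rho_{i+1}\ge\rho_W$.
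\hfill Q.E.D.(Claim 2)

\medskip
Thus the $j$th exceptional $i$ has $\rho_i\ge\gamma^{j-1}$, and so $t_i^3\le2q_i\le2(M+3)\gamma^{1-j}$. The sum of these $t_i$ is bounded independently of $N$. At most three $i$ have $q_i>1/4$. Every other heavy $i$ has $t_i\le(\varepsilon q_i)^{1/3}$. By \eqref{eq:upper} and the concavity of the cube root,
\[
\dep(d)-MN\le O(1)+3(\varepsilon N^2Q)^{1/3}-\frac{MNQ}{8}\le O(1)+\frac18\sqrt{N/M}.
\]
The last step is the AM-GM inequality for $MNQ/8$ and two copies of $\sqrt{8\varepsilon N/M}$. For large $N$, this contradicts Claim 1.
\end{proof}

\section{Main theorem}

From now on, prices are arbitrary unless stated otherwise.

\subsection{Tied distributions}

\begin{defi}
An ID is \emph{tied} on a subtree if all leaves of the subtree have probability in $(0,1)$ and, at each gate of the subtree, all children have the same index.
\end{defi}

If the children of an AND node $v$ have a common finite index $\rho$, then \eqref{eq:rec} telescopes to $D_v=\rho q_v$ for every ordering. The next lemma generalizes \cite[Lemma 2]{SN15}.

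\begin{lemm}\label{lemm:tied}
For every tree and every $p\in(0,1)$, there is exactly one tied ID $\tau_p$ with root probability $p$. The function $H(p)=\dep(\tau_p)$ is smooth and has finite limits at 0 and 1. The derivative of $H(p)/(1-p)$ is positive, and that of $H(p)/p$ is negative.
\end{lemm}

\begin{proof}
For a leaf, $H$ is constant. By induction and duality, suppose that the root is an AND node whose children have functions $H_1,\dots,H_k$. Each $H_i$ is at least the smallest price. Hence $H_i(x)/(1-x)$ is an increasing diffeomorphism from $(0,1)$ onto $(H_i(0+),\infty)$. Let $p_i(\rho)$ be its inverse. The tied IDs correspond to the numbers $\rho>\max_iH_i(0+)$. On this range, $p=\prod_ip_i(\rho)$ increases from 0 to 1 with positive derivative. Finally,
\[
\frac{H(p)}{1-p}=\rho,\qquad \frac{H(p)}{p}=\sum_j\frac{H_j(p_j)}{p_j}\cdot\frac1{p_{j+1}\cdots p_k},
\]
which gives the signs of the derivatives and the limits
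\begin{equation}\label{eq:ends}
H(0+)=\max_iH_i(0+),\qquad H(1-)=\sum_iH_i(1-).
\end{equation}
\end{proof}

On a balanced tree with equal prices, the tied IDs are exactly the IIDs with leaf probability in $(0,1)$, by uniqueness.

The next lemma iterates a result of \cite{GHJM06}, that sibling leaves of equal index may be probed consecutively. For the whole tree, it also follows from the inequality of \cite{OSSS05} and its equality case. We include a short proof by a simulation of a kind used in composition theorems \cite{GLSS19,BD26}.

\begin{lemm}\label{lemm:contract}
Suppose that $d$ is tied on the subtree at $v$. Then $\opt(d)$ does not change when this subtree is replaced by a leaf with probability $p_v$ and price $D_v$.
\end{lemm}

\begin{proof}
We may contract one gate at a time. So let $v$ be an AND node whose children $1,\dots,k$ are leaves with prices $\rho q_j$. An algorithm for the contracted tree gives one of equal cost for the original tree.

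Conversely, let $A$ be an algorithm for the original tree. We simulate $A$ on the contracted tree. Suppose that $A$ asks for child $j$, and let $B$ be the set of children not asked for before, including $j$. Toss a coin that shows heads with probability $q_j/(1-\prod_{i\in B}p_i)$. On tails, answer 1. On heads, answer with the value of the new leaf $v$, probing it if this has not been done yet.

Given either value of $v$, the answers have the same conditional law as the true children. The coin for the last child always shows heads, so the answers are consistent with $v$ and the simulation never errs. Its expected cost outside $v$ is that of $A$.

Let $\delta_j$ be the probability that $A$ probes child $j$. The event that the simulation probes $v$ is independent of the value of $v$. Given $v=0$, it is the event that $A$ sees a 0 below $v$. As $A$ sees at most one such 0, the probability of this event is $\sum_j\delta_jq_j/q_v$. Since $D_v=\rho q_v$, the simulation pays $\sum_j\delta_j\rho q_j$ at $v$ on average, which is what $A$ pays below $v$. Fixing the coins suitably gives a deterministic algorithm that costs no more than $A$.
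\end{proof}

\subsection{Cohesive trees}

We first study a single AND gate. Let $h_1,\dots,h_k$ be positive smooth functions on $(0,1)$. Let $C(x_1,\dots,x_k)$ be the right-hand side of \eqref{eq:rec} when child $i$ has probability $x_i$ and cost $h_i(x_i)$. Fix a \emph{base point} in $(0,1)^k$ at which each index $h_i(x_i)/(1-x_i)$ has positive derivative.

A \emph{group} is a nonempty set $B$ of children that have the same index at the base point. Let this common index $\rho$ vary. The product $x_B$ of the probabilities of the members has positive derivative in $\rho$, and evaluating the members in any order costs $\rho(1-x_B)$. Regard this cost as a function of $x_B$, and write its tangent line at the base point as
\[
L_B(x)=a_B-s_Bx.
\]
At the base point, $d\log x_B/d\rho=(1-x_B)^2/(x_BL_B(1))$. This quantity is additive over the members, so $L_B$ is easily computed from their tangent lines. It also follows that $L_B(1)=a_B-s_B>0$. The \emph{interval} of $B$ is $I_B=[s_B,a_B]$.

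For groups $B_1,\dots,B_m$ we abbreviate $L_{B_j}$ to $L_j$, and similarly for $a$, $s$ and $I$. For numbers $y_j$ with partial products $P_j=y_1\cdots y_j$ and $P_0=1$, we have
\begin{equation}\label{eq:chain}
\sum_{j=1}^mP_{j-1}L_j(y_j)=a_1+\sum_{j=1}^{m-1}(a_{j+1}-s_j)P_j-s_mP_m.
\end{equation}

\begin{lemm}\label{lemm:gate}
(1) Suppose that a group $B$ is the disjoint union of groups $B_1$ and $B_2$ with $I_1\cap I_2\ne\emptyset$. Put $f_1=L_1(y_1)+y_1L_2(y_2)$ and $f_2=L_2(y_2)+y_2L_1(y_1)$. Then $I_B\supseteq I_1\cup I_2$, and
\[
\min(f_1,f_2)\le L_B(y_1y_2)\qquad(0\le y_1,y_2\le1).
\]
If $I_1\cap I_2$ has more than one point, equality holds only when $y_1,y_2$ are the base values of $x_{B_1},x_{B_2}$. If $a_2=s_1$, then $f_1=L_B(y_1y_2)$ identically, and $s_B=s_2$.

(2) Suppose that the set of all children with some given index is partitioned into $m\ge2$ groups with pairwise disjoint intervals. Then the base point does not maximize $C$ among the points with the same product of coordinates.
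\end{lemm}

\begin{proof}
(1) Let $p_1,p_2$ be the base values of $x_{B_1},x_{B_2}$. Put $z_i=y_i/p_i$ and $z=z_1z_2$. The numbers $u_1=a_2-s_1$ and $u_2=a_1-s_2$ are nonnegative. Along the curve on which all members of $B$ have equal index, let $\theta_i=d\log x_{B_i}/d\log x_B$ at the base point. Then $\theta_i>0$ and $\theta_1+\theta_2=1$. We claim that
\begin{equation}\label{eq:key}
f_i-L_B(y_1y_2)=u_ip_i\bigl(z_i-1-\theta_i(z-1)\bigr)\qquad(i=1,2).
\end{equation}
Indeed, $f_1=a_1+u_1y_1-s_2y_1y_2$, and symmetrically for $f_2$. So the difference of the two sides is an affine function of $z$ alone. Along the curve, both sides vanish to first order at the base point, while $z$ has nonzero derivative. This proves \eqref{eq:key}.

Comparing coefficients in \eqref{eq:key} gives
\begin{equation}\label{eq:coef}
a_B=a_i+u_ip_i(1-\theta_i),\qquad s_B=s_2-u_1\theta_1/p_2=s_1-u_2\theta_2/p_1.
\end{equation}
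Hence $I_B\supseteq I_1\cup I_2$. The two numbers $1+\theta_i(z-1)$ are positive, and their product is $z+\theta_1\theta_2(z-1)^2$. So $z_i\ge1+\theta_i(z-1)$ can hold for both $i$ only if $z_1=z_2=1$. At every other point, one of the two brackets in \eqref{eq:key} is negative. This proves the inequality, and also its strictness when $u_1,u_2>0$. The case $u_1=0$ is read off from \eqref{eq:key} and \eqref{eq:coef}.

(2) Number the groups so that $s_j>a_{j+1}$ for $j<m$. Slightly lower the common index of $B_1$ and raise that of $B_m$, keeping the product of all probabilities fixed. The children can still be sorted by index so that $B_1,\dots,B_m$ are consecutive, in this order, and the other children keep their places. The contribution of the other children to $C$ is unchanged. To first order, the contribution of the groups is a fixed positive multiple of \eqref{eq:chain} with $y_j=x_{B_j}$. Here $P_m$ is fixed, and each $P_j$ with $1\le j<m$ decreases at a positive rate. So $C$ increases.
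\end{proof}

\begin{defi}
Fix $p\in(0,1)$. At each AND node, let the $h_i$ be the functions $H$ of its children, with the base point given by $\tau_p$. Start with the singleton groups, and allow two groups to be united whenever their intervals meet. The node \emph{fuses} if a single group can be reached in this way. Fusing at OR nodes is defined by duality.

A tree is \emph{$p$-cohesive} if all its gates fuse. It is \emph{cohesive} if it is $p$-cohesive for every $p\in(0,1)$.
\end{defi}

Two intervals meet if and only if $L_i(0)\le L_j(0)+L_i(1)$ for both choices of $\{i,j\}=\{1,2\}$. This has the form of the weak balance condition of \cite{SW86} (see \cite[Definition 1.1]{IS24}), with values of tangent lines in place of randomized complexities.

\begin{lemm}\label{lemm:crit}
Let $L$ be the tangent line of $H$ at $p\in(0,1)$.

(1) Suppose that the tree is $p$-cohesive. Then $\dep(d)\le L(p(d))$ for every ID $d$. If $p(d)=p$ or $L$ is not constant, then equality implies $d=\tau_p$.

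(2) Suppose that the tree is not $p$-cohesive. Then $G(p)>H(p)$.
\end{lemm}

\begin{proof}
(1) This is clear for a leaf. Let the root be an AND node. We prove the assertion for each group that occurs while the root fuses, regarding a group as the conjunction of its members. For singletons it is the induction hypothesis.

Let $B_1$ and $B_2$ be united into $B$. Let $y_i$ be the probability of $B_i$ under $d$, and let $D_1,D_2,D_B$ be the depth-first costs. By Lemma~\ref{lemm:gate}~(1),
\[
D_B\le\min(D_1+y_1D_2,\ D_2+y_2D_1)\le\min(f_1,f_2)\le L_B(y_1y_2).
\]
Suppose that equality holds throughout.

Case 1: $I_1\cap I_2$ has more than one point. Then $y_1,y_2$ have their base values, and $f_1=D_B$. So $D_i=L_i(y_i)$ for both $i$. By induction, $d$ agrees with $\tau_p$ on $B$. No further hypothesis is needed in this case.

Case 2: Otherwise, say $a_2=s_1$. Again $f_1=D_B$, so $D_1=L_1(y_1)$. The number $a_2=L_2(0)$ is an upper bound for a cost, so it is positive. Thus $L_1$ is not constant, and $d$ agrees with $\tau_p$ on $B_1$. In particular $y_1>0$, which gives $D_2=L_2(y_2)$. If $y_1y_2$ has its base value, then so has $y_2$. If $L_B$ is not constant, then neither is $L_2$, since $s_B=s_2$. In both situations, $d$ agrees with $\tau_p$ on $B_2$.

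(2) At a gate $v$ that does not fuse, unite groups until their intervals are pairwise disjoint. By Lemma~\ref{lemm:gate}~(2), we can choose other tied IDs on the children so that $D_v$ increases and $p_v$ stays the same. All probabilities lie in $(0,1)$, so by \eqref{eq:rec} and its dual the increase reaches the root.
\end{proof}

\begin{prop}\label{prop:coh}
(1) Every tree of height at most 1 is cohesive.

(2) If the subtrees at the children of the root are copies of one cohesive tree, prices included, then the tree is cohesive. In particular, balanced trees with equal prices are cohesive.

(3) A tree of any shape is cohesive for suitable prices.
\end{prop}

\begin{proof}
By Lemma~\ref{lemm:gate}~(1), intervals only grow when groups are united. So a gate fuses if the interval of one child meets those of all the others. A leaf of price $c$ has interval $[0,c]$, which gives (1). Copies of one tree have equal intervals, which gives (2).

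For (3), fix a leaf $\ell$. We show by induction that the other prices can be chosen so that, for all sufficiently large prices $c$ of $\ell$, the tree is cohesive and $|H'|$ is bounded independently of $c$. This is clear for a single leaf.

Let the root be an AND node. Let its first child contain $\ell$, with $|H_1'|\le M$. By \eqref{eq:ends} and its dual, $H_1(0+)\ge c$. Hence $H_1\ge c-M$, $a_1\ge c-2M$ and $s_1\le M$. Give each other child $i$ fixed prices that make it cohesive with $H_i'$ bounded, and scale them so that all are at least $M$. Then $a_i\ge M$ by Lemma~\ref{lemm:crit}. So $I_1$ meets every $I_i$ when $c$ is large, and the root fuses for every $p$.

The common index of the children is at least $c-M$. Thus, for large $c$, every child other than the first has probability at least $1/2$. Adding these children to the first one at a time, we see from \eqref{eq:coef} that the slope stays bounded independently of $c$ and $p$.
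\end{proof}

\subsection{Hardest distributions}

The subtree at $v$ is \emph{active} under $d$ if $0<p_v<1$ and, with positive probability, changing the value of $v$ would change the value of the root.

\begin{theo}[Main Theorem]\label{theo:main}
Suppose that $T$ is an AND-OR tree of any shape, with any positive prices.

(1) Suppose that $d$ is a hardest ID, and that $V_1,\dots,V_m$ are disjoint cohesive subtrees. Then there is an optimal algorithm against $d$ which, whenever it enters some $V_i$, evaluates it without interruption by a fixed depth-first directional algorithm. In addition, $d$ is tied on every active $V_i$.

(2) Suppose that every subtree rooted at depth 2 is cohesive. Then against every hardest ID, some depth-first directional algorithm is optimal among all algorithms. In addition, $F(p)=G(p)$ for all $p\in[0,1]$.

(3) Suppose that $T$ is $p$-cohesive for a given $p\in(0,1)$. Then $\tau_p$ is the only maximizer of $\opt$ under the constraint $p(d)=p$, and $\opt(\tau_p)=\dep(\tau_p)$. If moreover $H'(p)=0$, then $\tau_p$ maximizes $\opt$ among all IDs, and $\opt(d)=\dep(d)$ for every such maximizer $d$.
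\end{theo}

\begin{proof}
Let $d$ be any ID, and let $V_1,\dots,V_m$ be disjoint cohesive subtrees. Replace each $V_i$ by a leaf with the same probability and with price $c_i$, and let $\Phi(c;d)$ be the optimal cost for the resulting tree. This function is continuous, and it is nondecreasing in $c=(c_1,\dots,c_m)$. Let $D=(D_1,\dots,D_m)$ list the depth-first costs of the $V_i$ under $d$.

\medskip
\textbf{Claim 1}~ There are an ID $e$ with $p(e)=p(d)$ and a vector $\bar c\ge D$ such that
\begin{equation}\label{eq:sandwich}
\opt(d)\le\Phi(D;d)\le\Phi(\bar c;d)=\opt(e).
\end{equation}
Moreover, $\bar c_i>D_i$ if $0<p_{V_i}<1$ and $d$ is not tied on $V_i$.

Proof of Claim 1:~ For the first inequality, take an optimal algorithm for the contracted tree, and replace each probe of a new leaf by the algorithm of Theorem~\ref{theo:ghjm}~(1) on the corresponding $V_i$.

Choose IDs $d^n\to d$ with all leaf probabilities in $(0,1)$. Let $p_i^n$ be the probability of $V_i$ under $d^n$. Obtain $e^n$ from $d^n$ by putting on each $V_i$ the tied ID with this probability, and let $c_i^n=H_{V_i}(p_i^n)$. Lemma~\ref{lemm:contract} gives $\opt(e^n)=\Phi(c^n;d^n)$. By Lemma~\ref{lemm:crit}, $c_i^n$ is at least the depth-first cost of $V_i$ under $d^n$. Pass to a subsequence with $e^n\to e$ and $c^n\to\bar c$. This gives $p(e)=p(d)$, $\bar c\ge D$ and \eqref{eq:sandwich}. If $0<p_{V_i}<1$, then $\bar c_i=H_{V_i}(p_{V_i})$, and the last assertion follows from the equality case of Lemma~\ref{lemm:crit}.
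\hfill Q.E.D.(Claim 1)

\medskip
(1) If $d$ is hardest, then $\opt(e)\le\opt(d)$, so equality holds throughout \eqref{eq:sandwich}. Hence the algorithm constructed for the first inequality is optimal.

If $V_i$ is active, then each of the finitely many algorithms for the contracted tree probes the $i$th new leaf with positive probability. So $\Phi$ is strictly increasing in $c_i$. Thus $\bar c_i=D_i$, and $d$ is tied on $V_i$.

(2) Let the $V_i$ be all the subtrees rooted at depth 2. The contracted tree has height at most 2, so $\Phi(D;d)=\dep(d)$ by Theorem~\ref{theo:ghjm}. Now \eqref{eq:sandwich} gives $\opt(d)\le\dep(d)\le F(p(d))$ for every ID $d$. Both assertions follow.

(3) By Lemmas~\ref{lemm:contract} and~\ref{lemm:crit}, we have $\opt(\tau_p)=H(p)=L(p)$, and $\opt(d)\le\dep(d)\le L(p(d))$ for every $d$. Uniqueness follows from the equality case of Lemma~\ref{lemm:crit}. If $H'(p)=0$, then $L$ is constant, which gives the rest.
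\end{proof}

\begin{coro}\label{coro:main}
(1) Suppose that each subtree rooted at depth 2 either has height at most 1, or is balanced with equal prices. Then some depth-first directional algorithm is optimal against each hardest ID. In particular, this holds for every tree of height at most 3, with any prices.

(2) On every tree, a hardest ID is an IID on each active subtree that is balanced with equal prices.

(3) On a balanced tree of height at least 2 with unit prices, exactly one ID maximizes $\opt$ among all IDs. It is an IID, and its root probability lies in $(0,1)$.
\end{coro}

\begin{proof}
Assertions (1) and (2) follow from Theorem~\ref{theo:main} and Proposition~\ref{prop:coh}.

For (3), consider the IID in which a leaf is 0 with small probability $t$. Let $k$ be the number of children of a lowest gate if these gates are AND gates, and let $k=1$ otherwise. The cost of a lowest OR gate is $k(1+\frac{k+1}2t+O(t^2))$. This gate and all nodes above it are 0 with probability $O(t^2)$. Hence $H=H(1-)(1+\frac{k+1}2t+O(t^2))$, and $\sup H>H(1-)$. By duality, $\sup H>H(0+)$.

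By Lemma~\ref{lemm:crit} and continuity, $G(0)\le H(0+)$ and $G(1)\le H(1-)$. So a maximizer has root probability $p\in(0,1)$. By Theorem~\ref{theo:main}~(3), it is $\tau_p$, and $H'(p)=0$. Any other maximizer would give equality in Lemma~\ref{lemm:crit}~(1). But the last union at the root falls under Case 1 of the proof of that lemma, so equality holds only for $\tau_p$.
\end{proof}

Assertion (3) removes the hypothesis $0<p(d)<1$ from Theorem~\ref{theo:suzuki} for multi-branching trees of height at least 2. By Proposition~\ref{prop:four}, assertion (1) becomes false if depth 2 is replaced by depth 3, or height 3 by height 4.

\section{A converse}

\begin{theo}\label{theo:converse}
Suppose that $U$ is a tree with an AND root. Let $U^+=(U\vee U)\wedge(U\vee U)$ be built from four disjoint copies of $U$, prices included. Then the following are equivalent.

(a) $U$ is cohesive.

(b) On $U^+$, we have $F(p)=G(p)$ for every $p\in(0,1)$.

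\noindent If the prices are unit, they are also equivalent to the following.

(c) $U$ is balanced.
\end{theo}

The dual statement holds for an OR root. We need two lemmas. The first extends the concavity found in \cite[Lemma 3]{SN15} from uniform binary trees to all trees.

\begin{lemm}\label{lemm:concave}
For every tree, $G$ is positive, continuous and concave on $[0,1]$.
\end{lemm}

\begin{proof}
Positivity is clear, and $G$ is upper semicontinuous by compactness. So it suffices to prove concavity. By induction and duality, let the root be an AND node whose children have positive, continuous, concave functions $G_i$. Then $G(p)$ is the maximum of $C$ over the points of $[0,1]^k$ with product $p$, where $h_i=G_i$.

Concavity is preserved under uniform limits. So we may replace $h_i$ by a Bernstein polynomial of $G_i$ plus $\varepsilon\sqrt{1-x}$, with $\varepsilon>0$. These functions are positive and concave on $[0,1]$, so their indices have positive derivatives.

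Fix $p\in(0,1)$ and a maximizer. Its coordinates are positive. Suppose that $x_i=1$, and choose $j$ with $x_j<1$. Replacing $(x_i,x_j)$ by $(1-\delta,x_j/(1-\delta))$ raises the cost of every ordering by at least $p\varepsilon\sqrt\delta-O(\delta)$. This is impossible for small $\delta$. So the maximizer lies in $(0,1)^k$, and we take it as the base point.

Within each class of children of equal index, start with singletons and unite groups as long as two intervals meet. By Lemma~\ref{lemm:gate}~(2), each class becomes one group. Let $B_1,\dots,B_m$ be the classes in increasing order of index. By the concavity of the $h_i$ and Lemma~\ref{lemm:gate}~(1), at every point of $[0,1]^k$ the best ordering of $B_j$ costs at most $L_j(x_{B_j})$. Hence $C$ is everywhere at most \eqref{eq:chain} with $y_j=x_{B_j}$.

If the common indices of the classes vary slightly, then $C$ agrees with \eqref{eq:chain} to first order. Such variations move $P_1,\dots,P_{m-1}$ freely while fixing $P_m$. By maximality, $a_{j+1}=s_j$ for all $j<m$. Therefore $C\le a_1-s_m\prod_ix_i$ everywhere, with equality at the base point. The maximum of $C$, as a function of the product, thus has a supporting line from above at every $p\in(0,1)$. So it is concave.
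\end{proof}

Now let prices be unit. For a tree $V$, put $K=H(0+)$ and $E=H(1-)$. A \emph{$b$-certificate} is a minimal set of leaves that forces the root to $b$ when all of them have value $b$. By \eqref{eq:ends} and its dual, $K$ is the largest size of a 0-certificate, and $E$ is the largest size of a 1-certificate. For small $q>0$, put
\[
\lambda=\log\bigl(H(1-q)/E\bigr),\qquad w=(q/E)^{1/K}.
\]

\begin{lemm}\label{lemm:series}
Suppose that the prices are unit.

(1) For every tree, $\lambda\le O(w)$ as $q\to0$.

(2) Suppose that $V$ is balanced with an OR root. Then $\lambda=A_1w+A_2w^2+\cdots$ is a convergent power series with $A_1>0$. Among such trees, $V$ is determined by $K$ and $A_1,\dots,A_{K-1}$.
\end{lemm}

\begin{proof}
(1) Under $\tau_{1-q}$, the leaves $\ell$ with $q_\ell>q^{1/K}$ contain no 0-certificate, for otherwise the root would be 0 with probability more than $q$. So the other leaves contain a 1-certificate. A depth-first algorithm that tries this certificate first costs at most $E+O(q^{1/K})$.

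(2) List the numbers of children, from the lowest layer upward, as $k_1,l_1,\dots,k_n,l_n$. Here the $k_j$ belong to AND layers and the $l_j$ to OR layers, and $k_1=1$ if the lowest gates are OR gates. Put $K_j=l_1\cdots l_j$ and $K_0=1$. Then $K=K_n$ and $E=k_1\cdots k_n$.

Under an IID, let $y_0$, $x_j$ and $y_j$ be the probabilities of the value 0 at a leaf, in the $j$th AND layer and in the $j$th OR layer. Then $x_j=1-(1-y_{j-1})^{k_j}$, $y_j=x_j^{l_j}$ and $q=y_n$. These two layers multiply the cost by $x_j/y_{j-1}$ and by $(1-y_j)/(1-x_j)$. Hence
\[
\lambda=\sum_{j=1}^n\bigl(g_{k_j}(x_j)+\log(1-y_j)\bigr),\qquad
g_k(x)=\log\frac{x}{k(1-x)\bigl(1-(1-x)^{1/k}\bigr)}.
\]
With $\kappa=1/k$, the binomial series gives
\[
g_k(x)=\frac{1+\kappa}{2}x+\frac{(1+\kappa)(7-\kappa)}{24}x^2+\frac{(1+\kappa)(5-\kappa)}{24}x^3+\cdots.
\]

Fix $j$, and put $\omega=x_j^{1/K_{j-1}}=y_j^{1/K_j}$. Let $\Lambda_j(\omega)$ be the part of the sum for $\lambda$ up to and including $g_{k_j}(x_j)$. Both $\omega$ and $w$ are analytic functions of $x_1$ with positive derivative at 0. So $\Lambda_j$ is a power series with positive linear coefficient, and it depends only on $k_1,l_1,\dots,k_j$.

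Put $m_j=(k_{j+1}-1)/2>0$ for $j<n$, and $m_n=0$. For $j<n$, we have $x_{j+1}=k_{j+1}y_j(1-m_jy_j+O(y_j^2))$, and all later probabilities are $O(y_j^2)$. Therefore, for every $j\le n$ and some constant $\beta>0$,
\begin{equation}\label{eq:series}
\begin{split}
\lambda&=\Lambda_j(\omega)+m_j\omega^{K_j}+O\bigl(\omega^{\min(2K_j,K)}\bigr),\\
w&=\beta\omega\bigl(1-m_j\omega^{K_j}/K_j+O(\omega^{2K_j})\bigr).
\end{split}
\end{equation}
In particular, $A_1>0$.

We first recover $k_1$. If $K=2$, then $w=x_1/\sqrt{k_1}$ and $A_1=(k_1+1)/(2\sqrt{k_1})$, which determines $k_1$. Let $K\ge3$ and $\kappa=1/k_1$. Put $\mu=m_1$ if $l_1=2$, and $\mu=0$ otherwise. Put $\nu=m_1$ if $l_1=3$, and $\nu=0$ otherwise. From \eqref{eq:series} with $j=1$, we get
\begin{align*}
\frac{A_2}{A_1^2}&=\frac{7-\kappa}{6(1+\kappa)}+\frac{4\mu}{(1+\kappa)^2},\\
\frac{A_3}{A_1^3}-\frac{A_2}{2A_1^2}&=\frac{13-10\kappa+\kappa^2}{12(1+\kappa)^2}+\frac{8\nu}{(1+\kappa)^3}\qquad(\text{if }K\ge4).
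\end{align*}
In both formulas, the first fraction on the right is strictly decreasing in $\kappa\in(0,1]$. Suppose that a second tree, with parameters $\kappa',\mu',\nu'$ and $\kappa'>\kappa$, has the same $K$ and $A_1,\dots,A_{K-1}$. The first formula forces $\mu'>0$. Then $K\ge4$ and $\nu'=0$, which contradicts the second formula. So $k_1$ is determined.

Now suppose that $k_1,l_1,\dots,k_j$ are known. Then so are $\Lambda_j$ and $\beta=\Lambda_j'(0)/A_1$. If $j=n$, then $\lambda-\Lambda_j(w/\beta)=O(w^K)$ and $l_j=K/K_{j-1}$. If $j<n$, then this difference has leading term $m_j(w/\beta)^{K_j}$ with $K_j<K$, which determines $l_j$ and $k_{j+1}$. The given coefficients distinguish the two cases. By induction they determine $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:converse}]
Theorem~\ref{theo:main}~(2) shows that (a) implies (b). Proposition~\ref{prop:coh} shows that (c) implies (a) for unit prices.

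\medskip
\textbf{Claim 1}~ (b) implies (a).

Proof of Claim 1:~ Consider first an AND node over two copies of a tree $V$, with prescribed probability $P\in(0,1)$. By Lemma~\ref{lemm:concave}, $G_V$ has a supporting line $a-sx$ at $\sqrt P$, and $a-s\ge G_V(1)>0$. If the children have probabilities $p_1,p_2$, the depth-first cost is at most $a+(a-s)\min(p_1,p_2)-sP$. So this cost is largest exactly when both children have probability $\sqrt P$ and cost $G_V(\sqrt P)$. The dual statement holds for an OR node.

Suppose that (b) holds and that $U$ is not $p_0$-cohesive. Let $p$ be the probability of $U^+$ when each copy of $U$ has probability $p_0$. By (b), there is an ID $d$ with $p(d)=p$ and $\opt(d)=\dep(d)=G(p)$. By the previous paragraph, each copy of $U$ has probability $p_0$ and cost $G_U(p_0)$. So the children of each of the top three gates have equal indices. By Lemma~\ref{lemm:crit}~(2), $d$ is not tied on the copies of $U$.

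If a gate has probability in $(0,1)$ and its children have equal indices, then the children also have probabilities in $(0,1)$. Hence some gate has children with unequal indices. Let $v$ be such a gate of least depth. Its depth is at least 2, and all nodes of depth at most that of $v$ have probabilities in $(0,1)$. By duality, let $v$ be an AND node. Let $S$ be its parent, let $Z$ be the disjunction of the other children of $S$, and let $S'$ be a sibling of $S$.

Since the indices are equal at every gate above $v$, there is an algorithm as in Theorem~\ref{theo:ghjm}~(1) that starts with $v$ and places $S'$ immediately after $S$. It is optimal. Let $x$ be the child of $v$ that it visits last. The ratio $q_v/D_v$ is an average, with positive weights, of the reciprocal indices of the children of $v$. So $\rho_x>D_v/q_v$.

With positive probability the algorithm reaches $x$. The rest of the evaluation of $S$ then costs $D_x+q_xD_Z$, and it returns 0 with probability $q_xq_Z$. The ratio of these two numbers is
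\[
\frac{\rho_x+D_Z}{q_Z}>\frac{D_v/q_v+D_Z}{q_Z}=\rho_S=\rho_{S'}.
\]
By the exchange rule, it is strictly cheaper to evaluate $S'$ at this moment. This contradicts optimality.
\hfill Q.E.D.(Claim 1)

\medskip
\textbf{Claim 2}~ A cohesive tree with unit prices is balanced.

Proof of Claim 2:~ We use induction on the height. By duality, let the root be an AND node, with subtrees $V_1,\dots,V_k$ at its children. Let $K=K(V_1)$ be the largest of the numbers $K(V_i)$. If $K=1$, then all $V_i$ are leaves, and we are done. So let $K\ge2$.

By the proof of Lemma~\ref{lemm:tied}, if $K(V_i)=K$, then the probability of $V_i$ under $\tau_p$ runs through all of $(0,1)$ as $p$ does. Such a $V_i$ is cohesive, and hence balanced by induction. In particular, $V_1$ is balanced.

Let $p\to1$, and let $u\to0$ be the reciprocal of the common index of the $V_i$. Write $q_i,H_i,\lambda_i,w_i$ for the quantities belonging to $V_i$. Then $q_i=uH_i$, and the left end of the interval of $V_i$ is $s_i=dH_i/dq_i$. It follows that
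\[
\frac{d\lambda_i}{du}=\frac{s_i}{1-us_i}.
\]
Since the root fuses, the intervals of all $V_i$ lie in the interval of the final group. Its length is $L(1)$, where $L$ is the tangent line of $H$ at $p$. As $L(0)>0$, we have $L(1)\le H(p)/p=O(1)$. Thus $s_i-s_1=O(1)$. Lemma~\ref{lemm:series}~(2) gives $s_1=O(u^{1/K-1})$, so $us_i\to0$ for all $i$. Hence $d(\lambda_i-\lambda_1)/du$ is bounded. Integrating from 0, we get
\begin{equation}\label{eq:close}
\lambda_i-\lambda_1=O(u).
\end{equation}

Now $\lambda_1$ is asymptotic to a positive multiple of $u^{1/K}$. By \eqref{eq:close}, so is every $\lambda_i$. Lemma~\ref{lemm:series}~(1) then forces $K(V_i)=K$ for every $i$. So all $V_i$ are balanced with OR roots.

Finally, $w_i^K=ue^{\lambda_i}$, so $w_i=w_1(1+O(u))$ and $u=O(w_1^K)$. By \eqref{eq:close}, the power series of all $V_i$ agree below degree $K$. By Lemma~\ref{lemm:series}~(2), the $V_i$ are copies of one balanced tree.
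\hfill Q.E.D.(Claim 2)
\end{proof}

\end{document}
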